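# The Cost of Splitting in the Alternating Linearization Bundle Method: A Tight Cubic Bound for Bounded Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The alternating linearization bundle method minimizes a sum $f+h$ of convex functions by replacing the proximal bundle subproblem with two easier ones. We ask how many iterations this replacement can cost. Suppose that $f$ is $M$-Lipschitz, that $h$ is $M$-Lipschitz on a domain of diameter at most $D$, and that the stepsizes stay in $[t,Rt]$. For fixed $R$, a fixed descent parameter and small $\varepsilon/(MD)$, we prove that the worst-case number of iterations needed for accuracy $\varepsilon$ has order $M^2D^4/(t\varepsilon^3)+tM^2/\varepsilon$. The upper bound covers all admissible models, with exact or partially inexact oracles. The lower bound holds with an exact oracle and every stepsize rule in the given range, both when all cuts are kept and when the model is $f$ itself. For small $\varepsilon$, the cubic term is attained by a maximum of eight affine functions of five variables. On this problem the unsplit method, with an oracle returning active pieces, needs only $O(D^2/(t\varepsilon))$ iterations. The slowdown comes from an oscillation that the descent test itself sustains.

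**Keywords:** nonsmooth convex optimization; bundle method; alternating linearization; descent test; iteration complexity; lower bound

## 1. Introduction

This paper concerns the problem

$$F_*:=\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

where $f$ and $h$ are convex, $f$ is accessed through an oracle, and $h$ is simple. Given a stability center $\hat x^k$, a lower model $\check f_k$ of $f$ and a stepsize $t_k$, a proximal bundle method takes as its trial point the minimizer of

$$\check f_k(\cdot)+h(\cdot)+\frac1{2t_k}\|\cdot-\hat x^k\|^2.\tag{2}$$

The alternating linearization bundle method of Kiwiel [1] avoids (2). It solves one subproblem with $h$ linearized and another with $\check f_k$ linearized, and then applies the usual descent test. The scheme goes back to Kiwiel, Rosa and Ruszczyński [2], who work with $\check f_k=f$. Tang, Li, Dong and He [3] extended it to the on-demand accuracy oracles of Reference [4] and tested it on stochastic linear programs.

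Splitting makes an iteration cheaper. *By how much can it increase the number of iterations?* Three lines of earlier work bear on this question.

- References [1–3] prove convergence. Rates for related schemes are known under smoothness [5] or strong convexity [6].
- For the classical proximal bundle method, Kiwiel [7] proved an $O(\varepsilon^{-3})$ bound, which Díaz and Grimmer [8] refined. Better bounds use tuned stepsizes [8], a different test [9] or smoothness [10]. In the cubic bound, a factor $\varepsilon^{-2}$ pays for the null steps that improve the model. It disappears when the model is exact, since the method is then the proximal point method.
- If the model is exact, the stepsize is constant and every trial point is accepted, alternating linearization is the Douglas–Rachford method [11,12]. Its averaged iterates reach accuracy $\varepsilon$ in $O(\varepsilon^{-1})$ iterations [13].

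Thus, with an exact model, either the descent test alone or the splitting alone is compatible with $O(\varepsilon^{-1})$ iterations. We show that their combination can require order $\varepsilon^{-3}$.

Our main result is Theorem 2. For small $\varepsilon$, it gives a polyhedral problem in $\mathbb R^5$ on which the method needs $\Omega(M^2D^4/(t\varepsilon^3))$ iterations, with either the exact model or the full cutting-plane model. One instance works for all stepsize sequences in $[t,Rt]$, including sequences chosen with full knowledge of the problem. The constant depends on $R$ and on the descent parameter. On this instance, splitting multiplies the iteration count by a factor of order at least $(MD/\varepsilon)^2$.

Theorem 1 gives a matching upper bound for Lipschitz data on a bounded domain by adapting the analysis of References [7,8]. Together, the bounds show that an exact model has the same worst-case order as a model with two cuts.

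The mechanism can be described in the plane. The centers travel along the boundary of a parallelogram while drifting slowly toward the solution in a third direction. At each corner, the descent test forces order $\varepsilon^{-2}$ null steps, which turn the direction of motion. The parallelogram is skewed so that the speed lost at one corner is regained at the next. The motion therefore lasts for order $\varepsilon^{-1}$ revolutions.

Section 2 states the method, and Section 3 proves the upper bound. Section 4 analyzes the planar motion. Section 5 realizes it as a run of the method and derives the lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm and $\iota_X$ is the indicator function of $X$.

## 2. Preliminaries

Fix $\kappa\in(0,1)$, $t>0$ and $R\ge1$. We study the following algorithm.

**Algorithm 1** (Alternating linearization bundle method)

**Step 0 (Initialization).** Take $x^1\in\operatorname{dom}h$, $p_h^0\in\partial h(x^1)$ and $t_1\in[t,Rt]$. Obtain an affine function $f_1\le f$ with $f_1(x^1)=f(x^1)$. Put $\hat x^1:=x^1$, $\bar f_0:=f_1$, $\bar h_0:=h(x^1)+\langle p_h^0,\cdot-x^1\rangle$ and $k:=1$.

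**Step 1 (Model).** Choose a convex function $\check f_k$ with $\max\{\bar f_{k-1},f_k\}\le\check f_k\le f$.

**Step 2 ($f$-subproblem).** Let $y^{k+1}$ minimize $\phi_f^k:=\check f_k+\bar h_{k-1}+\frac1{2t_k}\|\cdot-\hat x^k\|^2$. Put
$$p_f^k:=\frac{\hat x^k-y^{k+1}}{t_k}-p_h^{k-1},\qquad \bar f_k:=\check f_k(y^{k+1})+\langle p_f^k,\cdot-y^{k+1}\rangle .$$

**Step 3 ($h$-subproblem).** Let $x^{k+1}$ minimize $\phi_h^k:=\bar f_k+h+\frac1{2t_k}\|\cdot-\hat x^k\|^2$. Put
$$p_h^k:=\frac{\hat x^k-x^{k+1}}{t_k}-p_f^k,\qquad \bar h_k:=h(x^{k+1})+\langle p_h^k,\cdot-x^{k+1}\rangle .$$

**Step 4 (Oracle).** Put $v_k:=F(\hat x^k)-\bar f_k(x^{k+1})-h(x^{k+1})$, and stop if $v_k=0$. Otherwise obtain an affine function $f_{k+1}\le f$ from the oracle at $x^{k+1}$.

**Step 5 (Descent test).** If
$$f_{k+1}(x^{k+1})+h(x^{k+1})\le F(\hat x^k)-\kappa v_k,\tag{3}$$
put $\hat x^{k+1}:=x^{k+1}$ (*descent step*). Otherwise put $\hat x^{k+1}:=\hat x^k$ (*null step*).

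**Step 6 (Stepsize).** Choose $t_{k+1}\in[t,Rt]$, with $t_{k+1}\le t_k$ after a null step. Increase $k$ and return to Step 1.

An *exact* oracle always returns $f_{k+1}(x^{k+1})=f(x^{k+1})$. A *partially inexact* oracle must do so whenever (3) holds.

**Remark 1.** *(i) Algorithm 1 includes the instances Ex and PI of Reference [3] with bounded stepsizes. Values at centers are exact in these instances, so the noise attenuation step is never executed.*

*(ii) Exact answers are admissible for all five oracle types in Reference [3]. Our lower bounds therefore apply to each of them.*

*(iii) The optimality conditions in Steps 2 and 3 give $p_f^k\in\partial\check f_k(y^{k+1})$ and $p_h^k\in\partial h(x^{k+1})$. Hence $\bar f_k\le\check f_k$ and $\bar h_k\le h$.*

**Assumption 1.** *The function $f$ is convex and $M$-Lipschitz on $\mathbb R^n$. The function $h$ is closed, proper, convex and $M$-Lipschitz on its domain, whose diameter is at most $D$. Moreover, $\|p_h^0\|\le M$.*

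Under this assumption, (1) has a solution $x^*$. Let $N(\varepsilon)$ be the number of iterations $k$ with $F(\hat x^k)-F_*>\varepsilon$. The lower bounds concern two choices in Step 1:

- **Model E** (exact): $\check f_k=f$.
- **Model C** (all cuts): $\check f_k=\max\{f_1,\dots,f_k\}$.

The *unsplit method* takes $x^{k+1}$ from (2) and uses $\check f_k(x^{k+1})$ in place of $\bar f_k(x^{k+1})$ in $v_k$.

## 3. An Upper Bound

In this section, Assumption 1 holds and the oracle is exact or partially inexact. We combine the null-step argument of Reference [1] with the counting argument of References [7,8]. Define

$$\omega_k:=F(\hat x^k)-\phi_h^k(x^{k+1}),\qquad \Delta(a):=\tfrac12\min\{a,\ ta^2/D^2\}.$$

**Lemma 1.** *(i) $v_k\ge\omega_k\ge\Delta(F(\hat x^k)-F_*)$.*

*(ii) $\omega_k\le8RtM^2$.*

*(iii) After a null step, $\omega_{k+1}\le\omega_k-(1-\kappa)^2\omega_k^2/(32RtM^2)$.*

**Proof.** (i) The first inequality is immediate. Let $a=F(\hat x^k)-F_*$ and $\lambda=\min\{1,ta/D^2\}$. Evaluating $\phi_h^k$ at $\hat x^k+\lambda(x^*-\hat x^k)$ gives
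$$\omega_k\ge\lambda a-\frac{\lambda^2D^2}{2t}\ge\Delta(a).$$

(ii) and (iii). Every affine minorant of $f$ has slope of norm at most $M$. The vector $p^k:=p_f^k+p_h^k$ is a subgradient of $\bar f_k+h$ at $x^{k+1}$, so
$$t_k\|p^k\|^2\le(\bar f_k+h)(\hat x^k)-(\bar f_k+h)(x^{k+1})\le2Mt_k\|p^k\|.$$
Thus $\|p_h^k\|\le3M$. Also, $y^{k+1}$ minimizes $\bar f_k+\bar h_{k-1}+\frac1{2t_k}\|\cdot-\hat x^k\|^2$, which is a minorant of $\phi_h^k$. Therefore

$$\phi_h^k(x^{k+1})\ge\phi_f^k(y^{k+1}).\tag{4}$$

If $k=1$ or iteration $k-1$ was a descent step, then $f_k+\bar h_{k-1}$ equals $F$ at $\hat x^k$ and has slope of norm at most $4M$. Hence (4) gives (ii) for such $k$.

Suppose now that (ii) holds at a null step $k$, and put $e=(1-\kappa)\omega_k$. The failure of (3) gives $(f_{k+1}-\bar f_k)(x^{k+1})>e$. Moreover,
$$\bar f_k+\bar h_k+\tfrac1{2t_k}\|\cdot-\hat x^k\|^2=\phi_h^k(x^{k+1})+\tfrac1{2t_k}\|\cdot-x^{k+1}\|^2.$$
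Write $\sigma=\|y^{k+2}-x^{k+1}\|$. By Step 1, (4) and $t_{k+1}\le t_k$,
$$\omega_k-\omega_{k+1}\ge\frac{\sigma^2}{2Rt}+\max\{0,e-2M\sigma\}\ge\min\Big\{\frac{e^2}{32RtM^2},\frac e2\Big\},$$
where the last step distinguishes $\sigma\ge e/(4M)$ from $\sigma<e/(4M)$. Since $e\le8RtM^2$, this proves (iii), and also (ii) for $k+1$. □

**Theorem 1.** *Under Assumption 1, with an exact or partially inexact oracle and any models allowed in Step 1,*

$$N(\varepsilon)\le\frac{480R}{\kappa(1-\kappa)^2}\,\Psi,\qquad\text{where}\quad\Psi:=\frac{M^2D^4}{t\varepsilon^3}+\frac{tM^2}{\varepsilon}.\tag{5}$$

**Proof.** Consider the centers whose gap lies in $(a,2a]$. By Lemma 1, each null step increases $1/\omega_k$ by at least $(1-\kappa)^2/(32RtM^2)$, while $\Delta(a)\le\omega_k\le8RtM^2$. Each such center is therefore used for at most $40RtM^2/((1-\kappa)^2\Delta(a))$ iterations.

A descent step from such a center lowers $F$ by at least $\kappa\Delta(a)$. So the number of these centers is at most
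$$1+\frac a{\kappa\Delta(a)}\le\frac{3a}{2\kappa\Delta(a)}.$$
Multiply the two bounds, use $a/\Delta(a)^2\le4/a+4D^4/(t^2a^3)$, and sum over $a=2^j\varepsilon$, $j\ge0$. □

## 4. A Self-Sustained Planar Oscillation

This section studies a recursion in $\mathbb R^2$ with arbitrary stepsizes $t_k\in[1,R]$. Section 5 will identify it with Algorithm 1.

Let $\delta\in(0,10^{-3}]$ be a sufficiently small absolute constant. The symbol $O(\delta)$ denotes a quantity bounded by an absolute multiple of $\delta$, independently of all other parameters. Put

$$\gamma:=\frac{\delta^2}R,\qquad\eta:=\gamma\delta,\qquad K:=\frac{22R}{\kappa\eta},\qquad\mu:=\frac1{\gamma\beta^2},$$

where $\beta>0$ is large enough that $\mu\le\eta/10$. We also write

$$\tau_k:=\gamma t_k\in[\gamma,\delta^2],\qquad s_k:=\mu/t_k\in[\mu/R,\mu],\qquad\Lambda:=\operatorname{diag}(3,1).$$

For $q\in\mathbb R^2$, let $b(q):=q_1-q_2/2$ and $\|q\|_P:=\max\{|b(q)|,|q_2|\}$. The unit ball $P$ of this norm is the parallelogram with vertices $\pm(3/2,1)$ and $\pm(-1/2,1)$. Directions of motion will lie in the trapezoid

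$$Q:=\operatorname{conv}\{(-1,\pm4),(1,\pm3)\}=\{d:\ |d_1|\le1,\ |d_2|+d_1/2\le7/2\}.$$

Define

$$\psi_0(q):=\max_{d\in Q}\langle-d,q\rangle=\max\{q_1+4|q_2|,\ -q_1+3|q_2|\},$$
$$\psi(q):=\max\{\psi_0(q),\ K(\|q\|_P-1)\}.$$

A *trajectory* starts from $d^0:=(-1,0)$ and a center $c^1$, and uses closed convex sets $Q_1\subseteq Q_2\subseteq\dots\subseteq Q$. Iteration $k$ computes

$$d^k:=\arg\min_{d\in Q_k}\Big\{\langle c^k,d\rangle+\frac{\tau_k}2\|d\|^2+\frac1{2s_k}\|\Lambda^{-1/2}(d-d^{k-1})\|^2\Big\},\qquad q^k:=c^k+\tau_kd^k.\tag{6}$$

It is a descent step, with $c^{k+1}:=q^k$, if

$$\psi(q^k)+\kappa\langle d^k,q^k\rangle\le(1-\kappa)\psi(c^k)+11t_k.\tag{7}$$

Otherwise it is a null step, with $c^{k+1}:=c^k$. We consider two types of trajectory.

- **Type E:** $c^1=(1/2,1)$ and $Q_k=Q$ for all $k$.
- **Type C:** $c^1=(0,1/2)$ and $Q_1=\{(-1,-4)\}$. Whenever $q^k\in P$, the set $Q_{k+1}$ contains a minimizer of $\langle\cdot,q^k\rangle$ over $Q$.

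The optimality condition of (6) says that

$$d^k\ \text{minimizes}\ \langle\cdot,\xi^k\rangle\ \text{over}\ Q_k,\qquad\text{where}\quad\xi^k:=q^k+s_k^{-1}\Lambda^{-1}(d^k-d^{k-1}).\tag{8}$$

Equivalently, $d^k$ is the projection of $d^{k-1}-s_k\Lambda q^k$ onto $Q_k$ in the norm $\|\Lambda^{-1/2}\cdot\|$.

The next lemma collects the properties of one iteration. Here $\operatorname{clip}$ denotes projection onto $[-1,1]$.

**Lemma 2.** *(i) We have $\|c^k\|_P\le1+\eta$ and $\|q^k-c^k\|_P\le4\tau_k\le4\delta^2$. If $q^k\in P$, iteration $k$ is a descent step.*

*(ii) If $d^{k-1}\in Q_k$, then $\|d^k-d^{k-1}\|\le5s_k$.*

*(iii) Suppose that $Q_k=Q$. Then*
$$d^k=\big(\operatorname{clip}(d_1^{k-1}-3s_kq_1^k),\ d_2^{k-1}-s_kq_2^k\big)\tag{9}$$
*whenever the right-hand side lies in $Q$. In particular, (9) holds if $|d_2^{k-1}|\le2$.*

*(iv) If (9) holds and either $|d_2^k|\le1$ or $|b(q^k)|\le1$, then*
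$$\xi_2^k=0,\qquad|\xi_1^k-q_2^k/2|\le1.\tag{10}$$

**Proof.** (i) For $d\in Q$ we have $\|d\|_P\le4$ and $|\langle d,q\rangle|\le\frac{11}2\|q\|_P$. If $q^k\in P$, the left side of (7) is thus at most $11$, and (7) holds.

We show by induction that $\psi(c^k)\le K\eta=22R/\kappa$, which implies $\|c^k\|_P\le1+\eta$. This is true for $k=1$. If it is true for $k$, then $\|q^k\|_P\le2$, and a descent step gives
$$\psi(q^k)\le(1-\kappa)K\eta+11R+11\le K\eta.$$

(ii) Projections are nonexpansive, and $\|q^k\|_P\le1+5\delta^2$. Hence
$$\|d^k-d^{k-1}\|\le\sqrt3\,s_k\|\Lambda^{1/2}q^k\|\le\tfrac{\sqrt{93}}2s_k\|q^k\|_P\le5s_k.$$

(iii) The right side of (9) is the projection onto the strip $\{|d_1|\le1\}$, which contains $Q$. The last assertion follows from $[-1,1]\times[-3,3]\subseteq Q$.

(iv) By (8) and (9), $\xi_2^k=0$ and $\xi_1^k=\theta q_1^k$ for some $\theta\in[0,1]$, with $\theta=0$ unless clipping occurs. Thus
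$$\xi_1^k-q_2^k/2=\theta\,b(q^k)-(1-\theta)q_2^k/2.$$
It remains to show that clipping and $|d_2^k|\le1$ imply $|b(q^k)|\le1$. If clipping occurs at $-1$, then $q_1^k>0$, so $b(q^k)>-1$. Also $b(d^k)\le-1/2$, so $b(q^k)\le1+\eta-\gamma/2<1$. Clipping at $1$ is symmetric. □

Call $(c^k,d^{k-1})$ the *state* before iteration $k$, and let

$$\mathcal S:=\{(c,d):\ c_2\ge1-\delta,\ \ b(c)\ge-\tfrac12,\ \ d_1=-1,\ \ 0\le d_2\le\delta\}.$$

In such a state, the center is moving left along the top edge of $P$. The following lemma, which describes a *half-turn*, is the core of the construction.

**Lemma 3.** *Suppose that $Q_k=Q$ and that the state lies in $\pm\mathcal S$. Then it lies in $\mp\mathcal S$ after a finite number, at least $1/(2\mu)$, of further iterations. All these iterations satisfy (10), and the sum of $\tau_j$ over their descent steps is at most $9$.*

**Proof.** We start in $\mathcal S$. The facts used below are invariant under $(c,d,q)\mapsto(-c,-d,-q)$, so the other case is identical.

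There are four stages. Within each stage, let $S$ be the running sum of $s_j$ over all iterations, and let $T$ be the running sum of $\tau_j$ over descent steps. Since $s_j\ge\mu/R$, a stage in which $S$ stays bounded is finite. There are at most $T/\gamma$ descent steps, so

$$\text{descent steps contribute at most }T\mu/\gamma\le T\delta/10\text{ to }S.\tag{11}$$

*Stage 1 (top edge).* This stage lasts while the state satisfies $b(c)>-1+4\delta^2$. We prove by induction that $S\le4\delta$.

If this holds before an iteration, then $S\le5\delta$ after it. By Lemma 2(ii), all directions so far equal $(-1,0)+O(\delta)$, and hence $b(d^j)\le-0.9$. Since $|b(c^j)|\le1+\eta$, we obtain $T\le3$. It follows that all centers and trial points so far have second coordinate $1+O(\delta)$. Also,
$$-1<b(q^j)\le1+\eta-0.9\gamma<1.$$

By Lemma 2(i), a null step therefore requires $q_2^j>1$. Since $c_2^j\le1+\eta$, it requires $d_2^j>-\eta/\gamma=-\delta$. On the other hand, $d_2$ starts at a value at most $\delta$, and by (9) it decreases by at least $0.9s_j$ at each iteration. Thus $S\le3\delta$ at the last null step, if there is one. Together with (11), this gives $S\le4\delta$ and closes the induction.

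The stage ends with $c=(-1/2,1)+O(\delta)$ and $d=(-1,0)+O(\delta)$.

*Stage 2 (first corner).* This stage lasts while the state satisfies $b(d)<-\delta$. By Lemma 2(ii), every direction computed in it has $b(d^j)\le-\delta/2$. So $b(c)$ is nonincreasing and stays in $[-1-\eta,-1+4\delta^2]$. This gives $T\le10\delta$, and all centers and trial points equal $(-1/2,1)+O(\delta)$.

As long as $S\le0.6$, induction using (9) gives
$$d=(-1+\tfrac32S,\,-S)+O(\delta),\qquad b(d)=-1+2S+O(\delta).$$
No clipping occurs, because $d_1$ increases and stays negative. The stage therefore ends with
$$S=\tfrac12+O(\delta),\qquad d=(-\tfrac14,-\tfrac12)+O(\delta),\qquad-\delta\le b(d)\le0.$$

*Stage 3 (left edge).* This stage lasts while $c_2>-1+4\delta^2$. Again we prove $S\le4\delta$ by induction.

The provisional bound $S\le5\delta$ gives $d^j=(-1/4,-1/2)+O(\delta)$. In particular $d_2^j\le-0.45$, so $T\le5$ and $|q_2^j|<1$. Since $b(d^j)=O(\delta)$, all centers and trial points have $b=-1+O(\delta)$. There is no clipping, and (9) yields
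$$b(d^j)-b(d^{j-1})=-s_j\big(3b(q^j)+q_2^j\big)\ge s_j.$$
A null step requires $b(q^j)<-1$, and hence $b(d^j)<\eta/\gamma=\delta$. So $S\le2\delta$ at the last null step, and (11) closes the induction.

The stage ends with $c=(-3/2,-1)+O(\delta)$ and $d=(-1/4,-1/2)+O(\delta)$.

*Stage 4 (second corner).* This stage lasts while $d_2<-\delta$. The argument of Stage 2, with the second coordinate in place of $b$, shows that $c_2$ is nonincreasing and $T\le10\delta$. All centers and trial points therefore equal $(-3/2,-1)+O(\delta)$. By (9), as long as $S\le0.6$,
$$d_2=-\tfrac12+S+O(\delta),\qquad d_1=\min\{1,\ -\tfrac14+\tfrac92S+O(\delta)\}.$$
The stage ends with $S=1/2+O(\delta)$. The second entry of the minimum is then $2+O(\delta)$, so $d_1=1$ exactly. Moreover,
$$-\delta\le d_2\le0,\qquad c_2\le-1+4\delta^2,\qquad b(c)=-1+O(\delta).$$
Thus the state lies in $-\mathcal S$. In particular, errors do not accumulate from one half-turn to the next.

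Over the four stages, the $s_j$ add up to $1+O(\delta)$, so there are at least $1/(2\mu)$ iterations. The values of $T$ add up to at most $8+20\delta\le9$. Finally, $|d_2|\le1$ throughout, so Lemma 2(iii) and (iv) give (10). □

A trajectory of type E starts in $\mathcal S$. For type C, an initial crossing of $P$ discovers all of $Q$ and then starts the oscillation.

**Lemma 4.** *For a trajectory of type C, there are indices $k_0\le k_1$ with the following properties.*

*(i) $q^k\in P$ for $k<k_0$, and $Q_{k_0}=Q$.*

*(ii) Relation (10) holds for $k_0\le k<k_1$, and the state before iteration $k_1$ lies in $-\mathcal S$.*

*(iii) The sum of $\tau_k$ over descent steps with $k<k_1$ is at most $1$.*

**Proof.** We use $S$ and $T$ as above. The first stage lasts while $c_2>-1+4\delta^2$. We claim that all its steps are descent steps and that $S\le\delta$.

Assume this before iteration $k$. Since $d^1=(-1,-4)$, Lemma 2(ii) gives $d^j=(-1,-4)+O(\delta)$ for $1\le j\le k$. As $q_2^k>-1$, the sum $T'=\tau_1+\dots+\tau_k$ is at most $1/2$, and
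$$q^k=(-T',\ \tfrac12-4T')+O(\delta).$$
Hence $|b(q^k)|\le1/2$ and $|q_2^k|<1$. So iteration $k$ is a descent step, and (11) proves the claim.

During this stage, $T$ increases from $0$ to $3/8+O(\delta)$ in increments at most $\delta^2$. The trial points therefore pass within $O(\delta)$ of each of
$$(-\tfrac1{10},\tfrac1{10}),\qquad(-\tfrac15,-\tfrac3{10}),\qquad(-\tfrac13,-\tfrac56).$$
For $q$ near these points, the unique minimizers of $\langle\cdot,q\rangle$ over $Q$ are $(1,-3)$, $(1,3)$ and $(-1,4)$, respectively. This proves (i), with $k_0$ the first iteration after the stage.

The second stage lasts while $d_2<-\delta$. As in Stage 4 above, $c_2$ is nonincreasing and $T\le10\delta$. All centers and trial points equal $(-3/8,-1)+O(\delta)$, so they have $b=1/8+O(\delta)$.

The update on the right of (9) raises $d_2$ by $(1+O(\delta))s_k$ and keeps it negative. It raises $d_1$ by at most $(9/8+O(\delta))s_k$. It thus lowers $|d_2|+d_1/2$ and stays in $Q$. By Lemma 2, both (9) and (10) hold.

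The stage ends with $S=4+O(\delta)$, $-\delta\le d_2\le0$ and $d_1=\min\{1,7/2+O(\delta)\}=1$. This proves (ii) and (iii). □

## 5. Lower Bounds

We first construct a problem for $t=1$. Write $x=(r,q,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, and put

$$\alpha:=\sqrt{\frac{11\gamma}{1-\kappa}},\qquad B:=\beta\Lambda^{-1/2},\qquad\xi:=q+Bw.$$

For a length $L\ge20\alpha/\gamma$, define

$$f(x):=\alpha r+\gamma\langle d^0,Bw\rangle+\gamma\max\big\{\psi_0(\xi),\ K(|\xi_2|-1),\ K(|\xi_1-q_2/2|-1)\big\},\tag{12}$$

$$h:=\iota_X,\qquad X:=[0,L]\times[-3,3]^2\times\{0\}^2.\tag{13}$$

The function $f$ is a maximum of eight affine functions. On $X$ we have $F(r,q,0)=\alpha r+\gamma\psi(q)$, so $F_*=0$. For each $d\in Q$, the function

$$\ell_d(x):=\alpha r+\gamma\langle d^0,Bw\rangle-\gamma\langle d,\xi\rangle$$

is an affine minorant of $f$, with gradient $\nabla\ell_d=(\alpha,-\gamma d,-\gamma B(d-d^0))$.

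The next lemma links this problem to Section 4. We denote the first coordinate of $\hat x^k$ by $\hat r^k$.

**Lemma 5.** *Apply Algorithm 1 to (12)–(13) with an exact oracle, Model E or C, and stepsizes in $[1,R]$. Start from $p_h^0=0$ and $x^1=(L,c^1,0)$, with $c^1$ of the corresponding type. Then there is a trajectory of that type such that, as long as $\hat r^k\ge L/2$,*

$$\hat x^k=(\hat r^k,c^k,0),\qquad x^{k+1}=(\hat r^k-\alpha t_k,q^k,0),\qquad p_h^k=(0,0,\gamma B(d^k-d^0)),\tag{14}$$

*the algorithm does not stop, and tests (3) and (7) agree.*

**Proof.** For Model E, take $Q_k=Q$. For Model C, let $Q_k$ be the convex hull of those $d\in Q$ for which $\ell_d$ is among $f_1,\dots,f_k$.

If $q\in P$, then $\psi_0(q)>K(\|q\|_P-1)$. Every exact cut at $(r,q,0)$ is then of the form $\ell_d$, where $d$ minimizes $\langle\cdot,q\rangle$ over $Q$. So the sets for Model C obey the rules of type C for as long as (14) holds.

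Assume the assertions for the iterations before $k$, and define $d^k,q^k$ by (6). This finite sequence can be continued to a trajectory, so Lemmas 2–4 apply to it. Put
$$y:=\hat x^k-t_k(\nabla\ell_{d^k}+p_h^{k-1})=\big(\hat r^k-\alpha t_k,\ q^k,\ t_k\gamma B(d^k-d^{k-1})\big).$$
Since $t_k\gamma B^2=s_k^{-1}\Lambda^{-1}$, the value of $\xi$ at $y$ is $\xi^k$. We have $\ell_{d^k}\le\check f_k$, and we claim equality at $y$. By Lemmas 3 and 4, one of two cases occurs.

- The model is C and $q^1,\dots,q^{k-1}\in P$. Then $\check f_k=\max_{d\in Q_k}\ell_d$, and the claim follows from (8).
- We have $Q_k=Q$ and (10) holds. Then the last two entries of the maximum in (12) are nonpositive at $y$, while $\psi_0\ge0$. By (8), $f(y)=\ell_{d^k}(y)$, and the claim follows from $\check f_k\le f$.

Thus $\nabla\ell_{d^k}\in\partial\check f_k(y)$. By the definition of $y$, Step 2 returns $y^{k+1}=y$ and $\bar f_k=\ell_{d^k}$.

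Step 3 projects $\hat x^k-t_k\nabla\ell_{d^k}$ onto $X$. Since $\alpha t_k\le L/2$ and $q^k\in[-3,3]^2$, this projection only sets $w$ to zero, which gives (14). Finally,
$$v_k=\alpha^2t_k+\gamma\big(\psi(c^k)+\langle d^k,q^k\rangle\big)\ge\alpha^2t_k>0,$$
$$F(\hat x^k)-F(x^{k+1})=\alpha^2t_k+\gamma\big(\psi(c^k)-\psi(q^k)\big).$$
As $(1-\kappa)\alpha^2=11\gamma$, test (3) is exactly (7). □

We can now prove the main result.

**Theorem 2.** *For every $\kappa\in(0,1)$ and $R\ge1$, there is $c_0\in(0,1]$ with the following property. Let $M,D,t>0$ and*
$$0<\varepsilon\le c_0\min\{MD,\ D^2/t\}.$$
*Then there is a problem in $\mathbb R^5$ satisfying Assumption 1, with $f$ a maximum of eight affine functions and $h$ the indicator of a three-dimensional box. For each of Models E and C, there is a starting point such that the following hold for all stepsize choices in $[t,Rt]$.*

*(i) Algorithm 1, with $p_h^0=0$ and any exact oracle, has*
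$$N(\varepsilon)\ge c_0\frac{M^2D^4}{t\varepsilon^3}.$$

*(ii) The unsplit method, with an oracle returning an active affine piece, has*
$$N(\varepsilon)\le7+\frac{16D^2}{\kappa t\varepsilon}.$$

**Proof.** (i) Consider first (12)–(13), and put
$$\varepsilon_0:=\frac{\alpha L}4,\qquad J:=\Big\lfloor\frac{\gamma L}{20\alpha}\Big\rfloor\ge\frac{\gamma L}{40\alpha}.$$
A descent step lowers $\hat r$ by $\alpha\tau_k/\gamma$. By Lemmas 3–5, the initial crossing, if any, and the first $J$ half-turns lower $\hat r$ by at most $(1+9J)\alpha/\gamma\le L/2$. All their iterations therefore have $F(\hat x^k)\ge\alpha L/2>\varepsilon_0$. Hence

$$N(\varepsilon_0)\ge\frac J{2\mu}\ge\frac{\gamma^2}{80\alpha}L\beta^2.\tag{15}$$

The diameter of $X$ is at most $2L$. Since $\beta\ge1$, the function $f$ is $C_0\beta$-Lipschitz, where $C_0$ depends only on $\kappa$ and $R$.

Now replace $f$ by $(\rho^2/t)f(\cdot/\rho)$ and $X$ by $\rho X$. Runs on the new problem with stepsizes $t_k$ are the $\rho$-multiples of runs on the old one with stepsizes $t_k/t$. Choose
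$$\rho=\frac{8t\varepsilon}{\alpha D},\qquad L=\frac{\alpha D^2}{16t\varepsilon},\qquad\beta=\frac{\alpha MD}{8C_0\varepsilon}.$$
The new Lipschitz constant is at most $M$, the diameter is at most $D$, and $\varepsilon_0$ becomes $\varepsilon$. For sufficiently small $c_0$, the requirements $L\ge20\alpha/\gamma$ and $\mu\le\eta/10$ hold, and (15) gives (i).

(ii) Before scaling, $F(x^1)\le\alpha L+\frac{11}2\gamma\le8\varepsilon_0$. So the initial gap is at most $8\varepsilon$. The proof of Lemma 1(i) also applies to the unsplit method. While the gap exceeds $\varepsilon$, each descent step lowers it by at least $\kappa t\varepsilon^2/(2D^2)$. There are thus at most $16D^2/(\kappa t\varepsilon)$ such steps.

A null step of the unsplit method requires $f(x^{k+1})>\check f_k(x^{k+1})$. This is impossible with Model E. With Model C, it adds a new affine piece, which can happen at most seven times. □

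**Remark 2.** *With Model E, the proof of Lemma 3 shows that $d^k\ne d^{k-1}$ at every counted iteration. Hence $y^{k+1}\notin X$. A second descent test at $y^{k+1}$, as used in Reference [12], would reject all these points and leave the lower bound unchanged.*

The second term of $\Psi$ has a simpler source. It is a form of the known stalling of Dykstra's algorithm [14].

**Lemma 6.** *If $0<\varepsilon\le MD/16$, there is a problem in $\mathbb R^2$ satisfying Assumption 1, with $p_h^0=0$, on which Algorithm 1 has $N(\varepsilon)\ge tM^2/(64\varepsilon)$. This holds for an exact oracle, either Model E or C, and all stepsize choices.*

**Proof.** Put $a=8\varepsilon/M$ and $m=tM/(4a)$, and take
$$f(u,w)=\tfrac M4(|u+w|-2w),\qquad h=\iota_{[-a,a]\times\{0\}},\qquad x^1=(a,0).$$
The initial gap is $2\varepsilon$, and we must show that $N(\varepsilon)\ge m/2$. This is trivial if $m<2$, so assume $m\ge2$.

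Write $p_f^k=\frac M4(\lambda_k,\lambda_k-2)$ with $|\lambda_k|\le1$. For both models, the first iteration gives $\lambda_1=1$ and $x^2=(-a,0)$. From then on, both models equal $f$. Every iteration with center $x^1$ and trial point $(-a,0)$ is a null step, since the two objective values agree and $v_k>0$.

Suppose that all iterations before $k\ge2$ were of this kind. The coordinates of $y^{k+1}$ then add up to
$$a-2a\frac{t_k}{t_{k-1}}+\frac{t_kM}2(\lambda_{k-1}-\lambda_k).$$
This sum is nonpositive unless $\lambda_k=1$. In either case, $\lambda_k\ge\lambda_{k-1}-1/m$.

For $k\le m-1$, it follows inductively that $\lambda_k\ge2/m$. Then $a-t_kM\lambda_k/4\le-a$, so $x^{k+1}=(-a,0)$ again. Thus $N(\varepsilon)\ge\lfloor m\rfloor\ge m/2$. □

Combining the bounds determines the complexity for every scale $t$.

**Theorem 3.** *For every $\kappa\in(0,1)$ and $R\ge1$, there are $c_1,C_1>0$ with the following property. Let $t>0$ and $0<\varepsilon\le c_1MD$. Run Algorithm 1 with an exact oracle, Model E or C, and any rule allowed in Step 6. Then*
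$$c_1\Psi\le\sup N(\varepsilon)\le C_1\Psi,$$
*where the supremum is over all problems and initial data satisfying Assumption 1. The same bounds hold if the dimension is restricted to at most five.*

**Proof.** The upper bound is Theorem 1. If $t\varepsilon\le c_0D^2$, the first term of $\Psi$ is the larger one, and Theorem 2 applies. Otherwise $\Psi\le(1+c_0^{-2})tM^2/\varepsilon$, and Lemma 6 applies. □

**Remark 3.** *The minimum of $\Psi$ over $t$ is $2M^2D^2/\varepsilon^2$. For fixed $R$, even an exact model and an optimally chosen $t$ therefore give only the worst-case order of the subgradient method.*

*For comparison, use Model E with $t_k\equiv t$ and accept every trial point. The standard Douglas–Rachford estimate (cf. Reference [13]) states that, for every $\lambda\in\mathbb R^n$,*
$$f(y^{k+1})+h(x^{k+1})+\langle\lambda,x^{k+1}-y^{k+1}\rangle-F_*\le E_k-E_{k+1},$$
*where $E_k=\frac1{2t}\|x^k-x^*\|^2+\frac t2\|p_h^{k-1}+\lambda\|^2$. Let $\bar x$ be the average of $x^2,\dots,x^{k+1}$ and take $\lambda\in\partial f(\bar x)$. Summation gives*
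$$F(\bar x)-F_*\le\frac1k\Big(\frac{D^2}{2t}+2tM^2\Big).$$
*So with $t=D/M$, the same two subproblems yield accuracy $\varepsilon$ in $O(MD/\varepsilon)$ iterations once the descent test is replaced by averaging.*

## 6. Conclusions

For Lipschitz data on a bounded domain and stepsizes in a range of fixed ratio, we have determined the worst-case complexity of the alternating linearization bundle method with an exact oracle, using either the exact model or all cuts. For a fixed stepsize range, it is cubic in $1/\varepsilon$. This order already occurs for a problem with five variables and eight affine pieces, on which the unsplit method makes at most seven null steps. The slowdown comes from the interaction of the splitting with the descent test, so even a perfect model does not remove it.

The hard instance depends on the target accuracy, and we have not optimized the constants in $\kappa$ and $R$. It remains open whether stepsizes varying over an unbounded range can bring the exact-model method below order $(MD/\varepsilon)^2$ while keeping the descent test.
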